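# Secret Sharing with Additive Access Structures: Square-Root and Linear Laws for Reusing Correlated Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is gained by reusing correlated randomness when an access structure on $L$ participants grows over $T$ steps. The secret may change at each step, and every group is either authorized or unauthorized. For every source, the squares of the secret rates sum to at most $I_0^2$, where $I_0$ is the mutual information between the dealer and the participants. If the groups whose status can change are pairwise incomparable, a dealer who does not know the future achieves every rate below $C/(4\sqrt T)$, where $C$ is the least static capacity of the possible structures. For general families of such groups, one combinatorial parameter between $\sqrt T$ and $T$ determines the worst-case rate within a factor $O(L^2I_0/C)$. For independent keys and arbitrary growth between any two thresholds, we determine the worst-case rate within a factor $2^{O(\sqrt L\log L)}$. Finally, for independent keys, knowing the future can increase the rate by a factor exponential in $L$.

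## I. Introduction

A secret sharing scheme [1] lets authorized groups recover a secret and keeps it from all other groups. The shares can be replaced by correlated observations and public messages [2]. Miller and Chou [3] extended that model to an Additive Access Structure (AAS), in which the participants stay fixed and the family of authorized groups grows. Their aim was to avoid creating new shares after each change. They gave an achievable rate and a converse for each step, and showed that these meet for threshold structures with independent keys. In that case, reuse costs nothing and advance knowledge of the AAS is of no help.

Other dynamic models differ from this one. In [4], a broadcast activates one structure from a given collection. In evolving and on-line secret sharing [5], [7], the participants arrive one at a time. For arriving participants, Mazor [6] proved an exponential lower bound on share size, and Csirmaz and Tardos [7] separated on-line from off-line dealers. For a fixed structure, shares of size $2^{0.496L+o(L)}$ always suffice [8].

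In this paper, we ask how much reuse can save. Spending a fresh part of the source at each step gives a rate proportional to $1/T$. The rates of [3] also sum to at most $I_0$, as we show in Section III. The converse of [3], which treats each step separately, leaves open that there is no decay at all. We show that the answer depends on the containments among the groups whose status can change.

For example, take four participants and let all groups of size at least three be authorized. If only the six pairs can be added, no addition forces another. We give this situation the index $\sqrt{1^2+\dots+1^2}=\sqrt6$. If singletons can also be added, then authorizing $\{1\},\{2\},\{3\},\{4\}$ in turn settles $4,3,2,1$ groups, and the index is $\sqrt{4^2+3^2+2^2+1^2}$. We prove that this index governs the worst-case rate, up to a factor that depends on $L$ and $I_0/C$.

Thus, within that factor, reuse can reduce the cost of $T$ steps from $T$ to $\sqrt T$, and never further. Some AASs allow essentially no saving. For independent keys and growth between two thresholds, a second construction removes the dependence on $C$ and gives the exact exponent of the rate. We also exhibit a class on which advance knowledge is worth a factor $\sqrt T=2^{L/4-o(L)}$, up to a polynomial in $L$.

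Several ingredients come from earlier work. Indexing pieces of a secret by all functions on a set is an idea of Applebaum and Arkis [9]. Our binary splitting of time resembles the information transfer method of [11]. Our second construction compresses the scheme of [12]. It uses generic vectors as in key predistribution [13], the interpolation basis of [14], and the block decomposition and hashing ideas of [15], [16]. The last example uses the requirement of broadcast encryption [17]. The only nonelementary result we assume is a theorem of [10], stated in Section VI.

Section II defines the model and Section III states the results. Sections IV–VI prove the first three theorems, and Section VII concludes. The remaining proofs are in the appendix.

## II. Problem Statement

Notation: Logarithms are binary, $x^+=\max(x,0)$, and $M^t=(M_1,\dots,M_t)$. The participants are $\mathcal L=\{1,\dots,L\}$, with $L\ge2$, and a group is a subset of $\mathcal L$. The weight of a group is $\omega(\mathcal A)=\sum_{l\in\mathcal A}2^{l-1}$.

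**Definition 1.** An access structure is a family $\mathbb A$ of groups that is closed under supersets, contains $\mathcal L$, and does not contain $\emptyset$. An AAS with $T$ steps is a strictly increasing sequence $\mathbb A_1\subset\dots\subset\mathbb A_T$ of access structures. The unauthorized groups at time $t$ are $\mathbb U_t=2^{\mathcal L}\setminus\mathbb A_t$.

The model of [3] also allows groups on which nothing is required. We do not.

**Definition 2.** The dealer observes $Y^n$ and participant $l$ observes $X_l^n$, drawn i.i.d. from a finite-alphabet source $p_{YX_{\mathcal L}}$. At time $t$, the dealer computes from $Y^n$ a secret $S_t$ of $\lfloor nR_t\rfloor$ bits and a public message $M_t$. The strategy is *online* if these computations depend on the AAS only through $\mathbb A_1,\dots,\mathbb A_t$. It is *offline* if they may depend on the whole AAS.

The tuple $(R_t)$ is achievable if there are strategies such that, as $n\to\infty$, for every $t$:

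- (Reliability) each $\mathcal A\in\mathbb A_t$ recovers $S_t$ from $(X_{\mathcal A}^n,M^t)$ with vanishing error probability;
- (Secrecy) $I(S_t;M^t,X_{\mathcal U}^n)\to0$ for each $\mathcal U\in\mathbb U_t$;
- (Uniformity) $\lfloor nR_t\rfloor-H(S_t)\to0$.

The *static capacity* of a structure is the supremum of the achievable rates when $T=1$. For a class $\mathcal K$ of AASs, $R_{\rm on}(\mathcal K)$ is the supremum of all $R$ such that one sequence of online strategies achieves $(R,\dots,R)$ on every member. Offline strategies define $R_{\rm off}(\mathcal K)\ge R_{\rm on}(\mathcal K)$.

We write $I_0=I(Y;X_{\mathcal L})$. *Independent keys* means that the $X_l$ are independent uniform bits and $Y=X_{\mathcal L}$. In that case $I_0=L$.

**Definition 3.** A *range* is a pair of access structures $\underline{\mathbb A}\subset\overline{\mathbb A}$. Its *undecided groups* are $\mathbb F=\overline{\mathbb A}\setminus\underline{\mathbb A}$. A structure $\mathbb A$ lies in the range if $\underline{\mathbb A}\subseteq\mathbb A\subseteq\overline{\mathbb A}$. Let $C$ be the least static capacity of such a structure. For $1\le T\le|\mathbb F|$, let $\mathcal K_T$ be the class of AASs with at most $T$ steps whose structures all lie in the range.

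For $1\le a\le b<L$, the *threshold range* $(a,b)$ has $\underline{\mathbb A}=\{\mathcal A:|\mathcal A|>b\}$ and $\overline{\mathbb A}=\{\mathcal A:|\mathcal A|\ge a\}$. The structures in the range $(k,k)$ are called *$k$-uniform*.

**Definition 4.** For a sequence $\mathcal B_1,\dots,\mathcal B_r\in\mathbb F$, let $\mathbb G_j$ consist of the members of $\mathbb F$ that contain $\mathcal B_j$ and contain none of $\mathcal B_1,\dots,\mathcal B_{j-1}$. The *growth index* is

$$\Lambda=\max\Big(\sum_j m_j^2\Big)^{1/2},$$

where the maximum is over all such sequences and all integers $0\le m_j\le|\mathbb G_j|$ with $\sum_jm_j\le T$.

Clearly $\Lambda\le T$. Repeatedly choosing a maximal remaining group shows that $\Lambda\ge\sqrt T$, with equality if $\mathbb F$ is an antichain.

## III. Results

We first give bounds that hold for every source.

**Theorem 1 (Achievability).** *For every range and $1\le T\le|\mathbb F|$,*

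$$R_{\rm on}(\mathcal K_T)\ge\frac{C}{5L\Lambda}.$$

*If $\mathbb F$ is an antichain, then $R_{\rm on}(\mathcal K_T)\ge C/(4\sqrt T)$.*

*Proof:* See Section IV. ∎

**Theorem 2 (Converse).** *(a) For every AAS, every achievable tuple satisfies, even offline,*

$$\sum_t R_t^2\le I_0^2.$$

*(b) For every range and $1\le T\le|\mathbb F|$,*

$$R_{\rm off}(\mathcal K_T)\le\frac{(L+1)I_0}{\Lambda}.$$

*Proof:* See Section V. ∎

For comparison, [3] achieves $R_t=\min_{\mathcal U\in\mathbb U_t}H(Y|X_{\mathcal U})-\eta_t$, where $\eta_t=\max_{\mathcal A\in\mathbb A_t}H(Y|X_{\mathcal A})$. Put $\eta_{T+1}=H(Y)$. For $t<T$, some group of $\mathbb U_t$ belongs to $\mathbb A_{t+1}$. Hence $R_t^+\le\eta_{t+1}-\eta_t$ for all $t$, and these rates sum to at most $I_0$.

The next two corollaries, proved in the appendix, describe the extreme cases.

**Corollary 1 (Square-root law).** *Let $\mathbb F$ be an antichain. Every prescribed tuple with $\sum_{t=1}^T R_t^2<C^2/(32\log 2T)$ is achievable online on $\mathcal K_T$. For independent keys and the range $(k,k)$, we have $C=\Omega(L^{-3})$, so*

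$$\Omega\big(L^{-3}T^{-1/2}\big)\le R_{\rm on}(\mathcal K_T)\le R_{\rm off}(\mathcal K_T)\le L\,T^{-1/2}.$$

In particular, with independent keys, the rate region of every $k$-uniform AAS is the nonnegative part of a Euclidean ball, up to a factor polynomial in $L$.

**Corollary 2 (Linear law).** *Take independent keys and $\mathbb A_t=\{\mathcal A:\omega(\mathcal A)\ge2^L-t\}$ for $1\le t\le 2^L-1$. Each $\mathbb A_t$ has static capacity at least $1$, but every achievable tuple satisfies $\sum_tR_t\le L^2$.*

Theorems 1 and 2 leave a gap that involves static capacities, which are unknown in general. For growth between thresholds, we close it up to a subexponential factor.

**Theorem 3 (Capacity Exponent).** *Take independent keys and $1\le a\le b<L$. Let $\mathcal K$ be the class of all AASs in the threshold range $(a,b)$, and let*

$$\Delta=\max_{a\le j\le b}\sqrt{\binom Lj\binom{L-a}{j-a}}.$$

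*Then, with an absolute implied constant,*

$$\frac{2^{-O(\sqrt L\log L)}}{\Delta}\le R_{\rm on}(\mathcal K)\le R_{\rm off}(\mathcal K)\le\frac{2L(L+1)}{\Delta}.$$

*Proof:* See Section VI. ∎

If $a/L\to x$ and $b/L\to y$ with $0<x\le y<1$, both rates are therefore $2^{-(E+o(1))L}$, where $h_2$ is the binary entropy and

$$E=\frac12\max_{x\le z\le y}\Big[h_2(z)+(1-x)\,h_2\Big(\frac{z-x}{1-x}\Big)\Big].$$

On a full range, Theorems 1–3 limit the worst-case value of advance knowledge. On other classes, that value can be exponential.

**Theorem 4 (Advance Knowledge).** *Take independent keys, $L=4k$, and $T=\binom{2k}{k}$. There is a class $\mathcal K$ of AASs with exactly $T$ steps such that*

$$R_{\rm off}(\mathcal K)=\Omega\big(L^{-3}T^{-1/2}\big),\qquad R_{\rm on}(\mathcal K)\le\frac{L(L+1)}{T}.$$

*Proof:* See the appendix. ∎

Among classes of $T$-step AASs with static capacities at least $L^{-O(1)}$, this ratio is the largest possible up to a polynomial in $L$. Indeed, fresh randomness at each step gives $R_{\rm on}\ge L^{-O(1)}/T$, and Theorem 2(a) gives $R_{\rm off}\le L/\sqrt T$.

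## IV. Proof of Theorem 1

Assume $C>0$ and fix $0<C'<C$. A *static secret* for a structure in the range is obtained by running a static strategy of rate $C'$ on an unused block of source samples. We use a number of these that is bounded independently of $n$.

For a bit string $K$, let $\delta(K|Z)$ be the length of $K$ minus $H(K|Z)$. Secrecy and uniformity together say that $\delta(S_t|M^t,X^n_{\mathcal U})\to0$ for all $\mathcal U\in\mathbb U_t$.

### A. Secret Sharing Strategy

For $\mathbb H\subseteq\mathbb F$, define

$$\mathbb B(\mathbb H)=\{\mathcal A\in\overline{\mathbb A}:\ \mathcal A\not\subseteq\mathcal U\text{ for all }\mathcal U\in\mathbb H\}.$$

This structure lies in the range, and every member of $\mathbb H$ is unauthorized in it.

We partition $\mathbb F$ into parts, chosen in Section IV-D. Each part produces an $\ell$-bit string $W_t$ at time $t$. The secret $S_t$ is the XOR of these strings and one $\ell$-bit static secret $K_*$ for $\overline{\mathbb A}$.

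Consider a part $\mathbb F'$ of size $N$. Suppose that each member of $\mathbb F$ is contained in at most $\mu$ members of $\mathbb F'$. Put

$$T'=\min(T,N),\qquad q=\Big\lceil\sqrt{T'\min(\mu,T')}\,\Big\rceil.$$

We take $\ell$ divisible by $q^{N-1}$ and regard strings of $\ell/q^{N-1}$ bits as elements of a finite field.

*Initialization:* For every function $h:\mathbb F'\to\mathbb Z_q$, generate one field element $K_h$ as a static secret for $\mathbb B(h^{-1}(0))$.

*Encoding at time $t$:* Let $\mathbb H_t=\mathbb F'\cap\mathbb U_t$. If $\mathbb H_t$ is empty, set $W_t=0$. If it equals $\mathbb H_{t-1}$, keep the previous string.

Otherwise, let $v$ be the indicator function of $\mathbb H_t$. The functions $h$ split into $q^{N-1}$ *lines* $\{h+cv:c\in\mathbb Z_q\}$, each with $q$ points. The string $W_t$ has one entry for each line, namely the sum of the $K_h$ on that line. The dealer computes

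$$r=\big\lfloor q^{N-1}\min(1,\mu/q)\big\rfloor$$

linear checks of $W_t$, using a Vandermonde matrix in which any $r$ columns are independent. Such a matrix exists for large $\ell$. The dealer encrypts the checks with a fresh static secret for $\mathbb B(\mathbb H_t)$, used as a one-time pad, and publishes the result.

### B. Proof of Reliability

Let $\mathcal A\in\mathbb A_t$ and $\mathbb H_t\neq\emptyset$. The group $\mathcal A$ recovers $K_h$ unless $h(\mathcal U)=0$ for some superset $\mathcal U\in\mathbb F'$ of $\mathcal A$. There are at most $\mu$ such supersets, and all of them are authorized.

For each of them $v(\mathcal U)=0$. Thus $h(\mathcal U)$ is constant on every line, and is zero on exactly a fraction $1/q$ of the lines. It follows that $\mathcal A$ knows all but at most $r$ entries of $W_t$, and knows which entries are missing.

Since $\mathcal A\in\mathbb B(\mathbb H_t)$, it decrypts the checks and solves for the missing entries. It also recovers $K_*$. A union bound over the static secrets gives reliability.

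### C. Proof of Secrecy

Let $\mathcal U\in\mathbb U_t$. If $\mathcal U\notin\overline{\mathbb A}$, then $K_*$ protects $S_t$, because everything else is computed from other blocks.

Otherwise, $\mathcal U\in\mathbb H_t$ for one part. Since the structure only grows, $\mathcal U\in\mathbb H_s$ for every $s\le t$. So $\mathcal U$ is unauthorized for every pad used so far by this part.

Let $K$ consist of those pads and all $K_h$ of this part with $h(\mathcal U)=0$. Let $Z$ consist of $X_{\mathcal U}^n$, the public messages of all static strategies run so far, and all the other static secrets. The blocks are independent, so $\delta(K|Z)\to0$.

Let $D$ denote the ciphertexts of this part. Since $v(\mathcal U)=1$, each line contains exactly one $h$ with $h(\mathcal U)=0$. For fixed $Z$, the map $K\mapsto(W_t,D)$ is therefore a bijection between strings of equal length. Hence

$$\delta(W_t|D,Z)\le\delta(W_t,D|Z)=\delta(K|Z)\to0.$$

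The view of $\mathcal U$ and all other summands of $S_t$ are functions of $(D,Z)$. This proves secrecy and uniformity.

### D. Achievable Rates

The family $\mathbb H_t$ takes at most $T'$ nonempty values. The static secrets of one part therefore have total length at most

$$\big(q+T'\min(1,\mu/q)\big)\ell\le\Big(2\sqrt{T'\min(\mu,T')}+1\Big)\ell.\tag{1}$$

If $\mathbb F$ is an antichain, use one part with $\mu=1$. Including $K_*$, the total is at most $(2\sqrt T+2)\ell\le4\sqrt T\,\ell$.

In general, choose $\mathcal B_1,\mathcal B_2,\dots$ greedily, each maximizing $|\mathbb G_j|$, until $\mathbb F$ is exhausted. The sizes $|\mathbb G_j|$ are nonincreasing and less than $2^{L-1}$. For $1\le i\le L-1$, form a part from the $\mathbb G_j$ with $2^{i-1}\le|\mathbb G_j|<2^i$, if there are any. Let $\mu$ be the size of the first of these. By the greedy choice, no member of $\mathbb F$ has more than $\mu$ supersets in this part.

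We claim that $\Lambda^2\ge T'\min(\mu,T')/4$. If $\mu\ge T'$, take $m_j=T'$ for the first $\mathbb G_j$ of the part. Otherwise, take $m_j=|\mathbb G_j|$ along the longest initial run of the part whose total is at most $T'$. That total is at least $T'/2$, and each term is at least $\mu/2$. In both cases set all other $m_j$ to zero. The claim follows.

By (1), all static secrets together have length at most $(1+(L-1)(4\Lambda+1))\ell\le5L\Lambda\ell$. They use at most $5L\Lambda\ell/C'+O(1)$ samples. Letting $\ell\to\infty$ and then $C'\to C$ proves both assertions. ∎

## V. Proof of Theorem 2

Fix strategies that achieve the given rates. All variables are functions of $(Y^n,X^n_{\mathcal L})$. Along a subsequence, the joint entropy of each collection of them, divided by $n$, converges. We write $\mathsf H$ and $\mathsf I$ for the limits and drop the superscript $n$. The limits obey Shannon's inequalities. By Fano's inequality and Definition 2, $\mathsf H(S_t|X_{\mathcal A},M^t)$ equals $0$ for authorized groups and $R_t$ for unauthorized groups.

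Let $\phi_t=\mathsf I(Y;X_{\mathcal L}|M^t)$, so that $\phi_0=I_0$. Messages are functions of $Y$, so $\phi_t-\phi_u=\mathsf I(X_{\mathcal L};M^u|M^t)\ge0$ for $t\le u$. The secrets $S^t$ are determined both by $Y$ and, in the limit, by $(X_{\mathcal L},M^t)$. Therefore

$$\mathsf H(S^t|M^t)\le\phi_t.\tag{2}$$

For any subtuple $Z$ of $S^t$, any group $\mathcal V$, and $u\ge t$, we also have

$$\mathsf H(Z|X_{\mathcal V},M^u)\ge\mathsf H(Z|X_{\mathcal V},M^t)-(\phi_t-\phi_u),\tag{3}$$

because $\mathsf I(Z;M^u|X_{\mathcal V},M^t)\le\mathsf I(X_{\mathcal L};M^u|M^t)$.

### A. The Sum of Squares

**Lemma 1.** *Partition time into consecutive intervals $J_1,\dots,J_r$, ending at $u_1<\dots<u_r$. Let $\mathcal B_j$ be a group that is authorized at all times after $u_j$, and put $\rho_j=\mathsf H(S_{J_j}|X_{\mathcal B_j},M^{u_j})$. Then $\sum_j\rho_j^2\le I_0^2$.*

*Proof:* Put $\psi_j=\phi_{u_j}$. The group $\mathcal B_j$ recovers the secrets of all later intervals. By (2), the chain rule in reverse order, and (3),

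$$\psi_i\ge\sum_{j\le i}\mathsf H(S_{J_j}|X_{\mathcal B_j},M^{u_i})\ge\sum_{j\le i}(\rho_j-\psi_j+\psi_i)^+.\tag{4}$$

In particular, $\rho_i\le\psi_i$. For $0\le x\le I_0$, define

$$g(x)=\sum_{j:\,\psi_j\ge x}(\rho_j-\psi_j+x)^+.$$

If $g(x)>0$, let $i$ be the last index with $\psi_i\ge x$. Replacing $x$ by $\psi_i$ in the summands increases the sum by at least $\psi_i-x$. So (4) gives $g(x)\le x$.

Now integrate over $[0,I_0]$. Since $\rho_j\le\psi_j$, the $j$th term contributes exactly $\rho_j^2/2$. The integral of $x$ is $I_0^2/2$. ∎

For part (a), take $J_t=\{t\}$. Choose $\mathcal B_t\in\mathbb A_{t+1}\setminus\mathbb A_t$ for $t<T$, and $\mathcal B_T=\emptyset$. Then $\rho_t=R_t$.

### B. Groups with a Common Subset

**Lemma 2.** *Let $\mathcal U_1,\dots,\mathcal U_m$ contain $\mathcal B$ and have strictly decreasing weights. Let $Z_t,N_t$ be variables, with $N_t$ a function of $N_{t+1}$. Let $r_t$, $e_t\ge0$, and $\phi_1\ge\dots\ge\phi_m$ be numbers such that:*

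1. *$\mathsf H(Z_t|X_{\mathcal U_t},N_t)\ge r_t$;*
2. *$\mathsf H(Z_t|X_{\mathcal V},N_t)\le e_t$ whenever $\mathcal V\supseteq\mathcal B$ and $\omega(\mathcal V)>\omega(\mathcal U_t)$;*
3. *inequality (3) holds for subtuples of $Z^t$, with $N_t,N_u$ in place of $M^t,M^u$.*

*Then*

$$\mathsf H(Z^m|X_{\mathcal B},N_m)\ge\sum_tr_t-L\Big(\phi_1-\phi_m+\sum_te_t\Big).$$

*Proof:* For an interval $J=[s,u]$, let $\mathcal D_J=\bigcap_{t\in J}\mathcal U_t$ and $f(J)=\mathsf H(Z_J|X_{\mathcal D_J},N_u)$. We show by induction on $d$ that, if the groups indexed by $J$ agree on all participants greater than $d$, then

$$f(J)\ge\sum_{t\in J}r_t-d\Big(\phi_s-\phi_u+\sum_{t\in J}e_t\Big).\tag{5}$$

For $d=0$, the interval is a single index and condition 1 applies.

For $d>0$, split $J$ into the initial interval $J'=[s,u']$, whose groups contain participant $d$, and the remainder $J''$. If either is empty, the induction hypothesis suffices.

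Otherwise, $\mathcal D_{J'}$ contains $\mathcal B$ and has greater weight than every $\mathcal U_t$ with $t\in J''$. Conditions 2 and 3 give

$$\begin{aligned}f(J)&\ge\mathsf H(Z_{J''}|X_{\mathcal D_{J''}},N_u)+\mathsf H(Z_{J'}|Z_{J''},X_{\mathcal D_{J'}},N_u)\\&\ge f(J'')+f(J')-(\phi_{u'}-\phi_u)-\sum_{t\in J''}e_t.\end{aligned}$$

Applying the induction hypothesis to $J'$ and $J''$ proves (5). Finally, take $d=L$ and $J=[1,m]$, and use $\mathcal B\subseteq\mathcal D_J$. ∎

For part (b), take $\mathcal B_j$ and $m_j$ attaining $\Lambda$. For each $j$ in turn, select $m_j$ members of $\mathbb G_j$ and list them by decreasing weight. Each selected $\mathcal U$ gives one time step, with structure

$$\underline{\mathbb A}\ \cup\ \{\mathcal V:\mathcal V\supseteq\mathcal B_i\text{ for some }i<j\}\ \cup\ \{\mathcal V\supseteq\mathcal B_j:\omega(\mathcal V)>\omega(\mathcal U)\}.$$

These structures are nested and lie in the range. Each $\mathcal U$ is unauthorized at its own step and authorized at all later steps. We thus obtain a member of $\mathcal K_T$.

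Suppose that it supports the common rate $R$. For $m_j>0$, let $J_j=[s_j,u_j]$ be the steps belonging to $j$. Lemma 2, with $Z_t=S_t$, $N_t=M^t$ and $e_t=0$, gives

$$m_jR\le\rho_j+L(\phi_{s_j}-\phi_{u_j}).$$

The differences $\phi_{s_j}-\phi_{u_j}$ are nonnegative and sum to at most $I_0$. Taking Euclidean norms over $j$ and using Lemma 1, we obtain $\Lambda R\le I_0+LI_0$. ∎

## VI. Proof of Theorem 3

For the converse, fix $j$ and put $N=\binom Lj$ and $\mu=\binom{L-a}{j-a}$. Choose groups $\mathcal B_1,\mathcal B_2,\dots$ of size $a$ as follows. While at least half of the $j$-sets contain no chosen group, averaging gives an $a$-set contained in at least $\mu/2$ of those $j$-sets, and we choose it. For $T=|\mathbb F|$, this shows $\Lambda^2\ge N\mu/4$. Theorem 2(b) gives the upper bound.

For achievability, we use two tools.

**Fact** ([10]). *For every $k$-uniform access structure, there is an $\ell_0$ such that an $\ell_0$-bit secret can be perfectly shared with $O(k^2)\ell_0$ bits per participant. The implied constant is absolute.*

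By repetition, the same holds for multiples of $\ell_0$.

In a *private-channel protocol*, the dealer makes a bounded number of independent random draws. Their distributions depend only on the structures seen so far. The dealer sends functions of each draw privately to the participants, and may broadcast functions of all the draws. The secrets are also functions of the draws. The *size* of a draw is the logarithm of its number of possible values. To share a given value, the dealer shares a fresh uniform pad and broadcasts the sum.

**Lemma 3.** *Suppose that a private-channel protocol for $\mathcal K$ has uniform $\ell$-bit secrets, zero error, perfect secrecy, and total size at most $\rho\ell$ on every member. Then $R_{\rm on}(\mathcal K)\ge1/(3\rho)$ for independent keys.*

*Proof:* See the appendix. ∎

We construct such a protocol with $\rho=2^{O(\sqrt L\log L)}\Delta$. In outline, linear shares let the dealer absorb about $\sqrt{N\mu}$ newly authorized $j$-sets without sending anything. A message of about $\mu$ symbols then restores this ability.

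### A. Secret Sharing Strategy

Let $k=\lceil\sqrt L\rceil$. Partition $\mathcal L$ into $k$ nonempty blocks $\mathcal L_i$ of size at most $k$. Work over $\mathbb K=GF(2^\ell)$, where $\ell$ is large and divisible by the finitely many lengths $\ell_0$ needed below.

A *profile* is a tuple $\beta$ with $0\le\beta_i\le|\mathcal L_i|$ and $a\le\sum_i\beta_i\le b$. We run an independent component for each profile, producing $W_t\in\mathbb K$. The secret $S_t$ is the sum of these outputs and one uniform element shared by Shamir's scheme with threshold $a$.

Fix $\beta$. Put $j=\sum_i\beta_i$, define $N$ and $\mu$ as above, and let $w=\lceil\sqrt{N\mu}\rceil$. Note that $w\ge\mu$.

Add a dummy element to each block, obtaining $\mathcal L_i^+$ of size $s_i\le k+1$. Let $\mathbb V_i$ be the family of its $\beta_i$-subsets. Let $\mathbb V$ be the family of unions $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_k$ with $\mathcal U_i\in\mathbb V_i$. Put $\mathbb H_t=\mathbb V\cap\mathbb U_t$. Sets containing a dummy never belong to $\mathbb H_t$.

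*Linear forms:* Let $v_i=s_i-\beta_i\ge1$, and choose distinct $\gamma_l\in\mathbb K$. For $l\in\mathcal L_i^+$, define

$$x_l=\tau_i+y_{i,1}\gamma_l+\dots+y_{i,v_i}\gamma_l^{v_i},$$

a linear form in the $v_i+1$ variables of block $i$. Write $x_{\mathcal A}=\prod_{l\in\mathcal A}x_l$. We need the following property.

**(B)** If $\mathcal A_i\subseteq\mathcal L_i$ has size $\alpha_i\le\beta_i$, then the products $x_{\mathcal V\setminus\mathcal A_i}$, for $\mathcal A_i\subseteq\mathcal V\in\mathbb V_i$, are a basis of the homogeneous polynomials of degree $\beta_i-\alpha_i$ in the variables of block $i$.

To see this, evaluate at the coefficient vector of the polynomial $\prod_{l\in\mathcal L_i^+\setminus\mathcal V}(\gamma-\gamma_l)$ in $\gamma$. Only the product indexed by $\mathcal V$ is nonzero there, so the products are independent. Their number $d_i=\binom{s_i-\alpha_i}{\beta_i-\alpha_i}$ equals the dimension of the space.

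Call $\alpha$ *admissible* if $0\le\alpha_i\le\beta_i$ for all $i$ and $\sum_i\alpha_i\ge a$. Removing the dummy changes each $d_i$ by a factor at most $k+1$. Thus, for admissible $\alpha$,

$$\prod_id_i\le(k+1)^k\binom{L-\sum_i\alpha_i}{j-\sum_i\alpha_i}\le(k+1)^k\mu.\tag{6}$$

*Public choices:* A point is *regular* if, within each block, the forms $x_l$ take distinct nonzero values at it. Fix the following objects.

- **(P1)** A set $\mathcal Q$ of $w$ regular points on which any $w$ or fewer of the $x_{\mathcal U}$, $\mathcal U\in\mathbb V$, are linearly independent.
- **(P2)** For each admissible $\alpha$ and each $i$, a set $\mathcal G_i$ of $d_i$ regular points for block $i$, on which no nonzero homogeneous polynomial of degree $\beta_i-\alpha_i$ vanishes identically.
- **(P3)** For each admissible $\alpha$ and each $i$, a list $\mathcal C_i$ of at most $8(k+1)d_i$ nonempty subfamilies of $\mathbb V_i$ with the following property. Whenever $\mathcal A_i\subseteq\mathcal V\in\mathbb V_i$ and $|\mathcal A_i|=\alpha_i$, some $c_i\in\mathcal C_i$ contains $\mathcal V$ and no other superset of $\mathcal A_i$.

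By (B), the $x_{\mathcal U}$ are linearly independent polynomials. Conditions (P1) and (P2) thus ask that finitely many nonzero polynomials in the coordinates of the points be nonzero. Their number and degrees are bounded independently of $\ell$, so the conditions can be met for large $\ell$.

For (P3), include each member of $\mathbb V_i$ independently with probability $1/(2d_i)$. The resulting subfamily works for a given pair $(\mathcal A_i,\mathcal V)$ with probability at least $1/(4d_i)$. There are at most $3^{k+1}$ pairs, and $3^{k+1}e^{-2(k+1)}<1$. So $8(k+1)d_i$ trials suffice, and we discard empty subfamilies.

*Initialization:* Let $(\lambda_{\mathcal U})_{\mathcal U\in\mathbb V}$ be independent and uniform in $\mathbb K$, and put

$$F=\sum_{\mathcal U\in\mathbb V}\lambda_{\mathcal U}x_{\mathcal U}.$$

The dealer distributes three kinds of linear functions of $\lambda$.

1. For each $p$ in $\mathcal Q$ or in one of the grids $\prod_i\mathcal G_i$, let $F_p(\tau_1,\dots,\tau_k)$ be obtained from $F$ by fixing the $y$-variables at their values in $p$. Participant $l$ receives the polynomial obtained by restricting $F_p$ to $x_l=0$.

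2. For $p\in\mathcal Q$, each $i$, and $\mathcal V\in\mathbb V_i$, the members of $\mathcal L_i\setminus\mathcal V$ receive $\sum_{\mathcal U:\,\mathcal U_i=\mathcal V}\lambda_{\mathcal U}x_{\mathcal U}(p)$.

3. For each admissible $\alpha$, each $i$ and $\mathcal V\in\mathbb V_i$, all $c_r\in\mathcal C_r$ with $r<i$, and all $p_r\in\mathcal G_r$ with $r>i$, the members of $\mathcal L_i\setminus\mathcal V$ receive
$$\Theta_i(c_{<i},\mathcal V,p_{>i})=\sum_{\substack{\mathcal U:\ \mathcal U_i=\mathcal V\\ \mathcal U_r\in c_r\ (r<i)}}\lambda_{\mathcal U}\prod_{r>i}x_{\mathcal U_r}(p_r).$$

Every value given to participant $l$ involves only those $\lambda_{\mathcal U}$ with $l\notin\mathcal U$.

*Releases:* For $c\in\prod_i\mathcal C_i$, write $\mathcal U\in c$ if $\mathcal U_i\in c_i$ for all $i$, and put $\kappa_c=\sum_{\mathcal U\in c}\lambda_{\mathcal U}$. A *release* at time $t$ shares every $\kappa_c$, for every admissible $\alpha$, with fresh randomness as follows.

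Introduce virtual participants $(i,\mathcal V)$ for $\mathcal V\in c_i$. Use the Fact to share $\kappa_c$ among them under the $k$-uniform structure whose unauthorized $k$-sets are

$$\{(1,\mathcal U_1),\dots,(k,\mathcal U_k)\},\qquad\mathcal U\in c,\ \ \mathcal U\in\mathbb H_t.$$

If no set of virtual participants is authorized, use empty shares. Split the share of $(i,\mathcal V)$ into random additive pieces indexed by $\mathcal V'\in c_i\setminus\{\mathcal V\}$. Give the piece indexed by $\mathcal V'$ to the members of $\mathcal L_i\setminus\mathcal V'$. If $c_i=\{\mathcal V\}$, broadcast the share instead.

Write $\mathcal A_i=\mathcal A\cap\mathcal L_i$. The release has two properties.

- **(R1)** A group $\mathcal U\in\mathbb H_t$ with $\mathcal U\in c$ learns nothing about $\kappa_c$. It misses a piece of every virtual share except those of the $(i,\mathcal U_i)$.
- **(R2)** Suppose that, for each $i$, $\mathcal U_i$ is the only superset of $\mathcal A_i$ in $c_i$, and that $\mathcal U\notin\mathbb H_t$. Then $\mathcal A$ obtains the shares of all $(i,\mathcal U_i)$ and recovers $\kappa_c$.

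*Encoding at time $t$:* Let $t'$ denote the time of the latest release. The dealer makes a release at $t=1$, and again whenever $|\mathbb H_{t'}\setminus\mathbb H_t|\ge w$, resetting $t'=t$. After this, $\mathbb D=\mathbb H_{t'}\setminus\mathbb H_t$ has fewer than $w$ members.

Choose public coefficients $(\sigma_p)_{p\in\mathcal Q}$ such that $\sum_p\sigma_px_{\mathcal U}(p)$ is zero for $\mathcal U\in\mathbb D$ and nonzero for $\mathcal U\in\mathbb H_t$. By (P1), each of the latter conditions excludes only a proper subspace of the solutions of the former. A choice therefore exists once $|\mathbb K|>|\mathbb V|$. The output is

$$W_t=\sum_{p\in\mathcal Q}\sigma_pF(p).$$

### B. Proof of Reliability

Let $\mathcal A\in\mathbb A_t$ and $\alpha_i=|\mathcal A_i|$. Since $|\mathcal A|\ge a$, the group recovers the Shamir secret. If $\alpha_i>\beta_i$ for some $i$, it holds all shares of the second kind for that block. Summing them over $\mathcal V$ gives every $F(p)$, and hence $W_t$.

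Otherwise, $\alpha$ is admissible. By linearity, it suffices to prove $W_t=0$ under the assumption that the initial shares of $\mathcal A$ are zero, as are all the $\kappa_c$ it recovers through (R2) at time $t'$.

*Step 1: Division.* Use a lexicographic order with the $\tau$-variables first, so that $x_{\mathcal A}$ has leading monomial $\prod_i\tau_i^{\alpha_i}$. Division gives $F=x_{\mathcal A}G+F''$, where no monomial of $F''$ is divisible by this leading monomial. The quotient $G$ is homogeneous of degree $\beta_i-\alpha_i$ in block $i$, for each $i$. By (B),

$$x_{\mathcal A}G=\sum_{\mathcal U}\lambda'_{\mathcal U}x_{\mathcal U}$$

for some $\lambda'$ supported on supersets of $\mathcal A$. Then $F''$ has coefficient vector $\lambda''=\lambda-\lambda'$.

Let $p$ belong to $\mathcal Q$ or to the grid of $\alpha$. With the $y$-variables fixed at $p$, the $x_l$ for $l\in\mathcal A$ are distinct monic linear polynomials. Each divides $F_p$, because the shares of the first kind vanish. Their product therefore divides $F_p$, and hence $F''_p$. A nonzero multiple of this product has a monomial divisible by $\prod_i\tau_i^{\alpha_i}$, whereas $F''_p$ has none. Thus $F''(p)=0$.

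*Step 2: Passing from the grid to the sums $\kappa_c$.* The shares of $\mathcal A$ vanish on $\lambda'$, so they vanish on $\lambda''$. Evaluate all $\Theta_i$ at $\lambda''$. We show by induction on $i$ that they are all zero, using the equations

$$\sum_{\mathcal V\in\mathbb V_i}\Theta_i(c_{<i},\mathcal V,p_{>i})\,x_{\mathcal V}(p_i)=0\qquad\text{for all }c_{<i},\ p_{\ge i}.\tag{7}$$

For $i=1$, these say that $F''$ vanishes on the grid.

Assume (7) for $i$. The terms with $\mathcal V\not\supseteq\mathcal A_i$ vanish, because $\mathcal A$ holds the corresponding shares. The remaining $x_{\mathcal V}$ are independent on $\mathcal G_i$, by (B), (P2) and regularity. So every $\Theta_i$ is zero. Summing over $\mathcal V\in c_i$ gives (7) for $i+1$. When $i=k$, it gives $\kappa_c(\lambda'')=0$ for every $c$.

*Step 3: Using the release.* Let $\mathcal U\in\mathbb V$ contain $\mathcal A$. Since $\mathcal A$ is authorized, $\mathcal U\notin\mathbb H_t$.

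If also $\mathcal U\notin\mathbb H_{t'}$, use (P3) to choose $c$ in which $\mathcal U$ is the only superset of $\mathcal A$. By (R2), the group recovers $\kappa_c$. Step 2 then gives

$$0=\kappa_c(\lambda)=\kappa_c(\lambda')=\lambda'_{\mathcal U}.$$

Hence $\lambda'$ is supported on $\mathbb D$. By Step 1 and the choice of $\sigma$,

$$W_t=\sum_{\mathcal U\in\mathbb D}\lambda'_{\mathcal U}\sum_{p\in\mathcal Q}\sigma_px_{\mathcal U}(p)=0.$$

### C. Proof of Secrecy

Let $\mathcal U\in\mathbb U_t$. If $|\mathcal U|<a$, the Shamir secret protects $S_t$. This also proves that $S_t$ is uniform.

Otherwise, $\mathcal U\in\mathbb H_t$ in the component of its own profile. Condition on the other components, the Shamir sharing, and all coordinates of $\lambda$ except $\lambda_{\mathcal U}$.

The initial shares of $\mathcal U$ do not involve $\lambda_{\mathcal U}$. A sum $\kappa_c$ involves it only if $\mathcal U\in c$. Since $\mathcal U$ was unauthorized at all earlier times, (R1) hides such a sum in every release so far, and the releases use independent randomness. Thus $\lambda_{\mathcal U}$ remains uniform given the view of $\mathcal U$. Its coefficient in $W_t$ is nonzero, so secrecy is perfect.

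### D. Achievable Rates

The dealer need not draw $\lambda$ itself. It suffices to draw the joint value of the initial shares, the $F(p)$ for $p\in\mathcal Q$, and the $\kappa_c$.

There are at most $(k+1)^k$ admissible tuples. Each $F_p$ has at most $(k+1)^k$ coefficients, and $|\mathbb V_i|\le2^{k+1}$. By (6) and $\mu\le w$, the initial draw has size at most $2^{O(k\log k)}w\ell$.

Sharing one $\kappa_c$ takes size $2^{O(k)}\ell$. One release therefore takes size $2^{O(k\log k)}\mu\ell$. There are at most $1+N/w$ releases, and $(1+N/w)\mu\le2w$.

Summing over at most $(k+1)^k$ profiles and adding the Shamir sharing gives $\rho=2^{O(k\log k)}\Delta$. Lemma 3 completes the proof. ∎

## VII. Concluding Remarks

The sum of squared rates in an AAS is bounded for every source. The resulting square-root decay is attained, within a factor $4I_0/C$, when the undecided groups are incomparable. Containments among those groups raise the cost according to the growth index. For independent keys, this index gives the exact exponent for every threshold range.

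The saving relies on the freedom, allowed in [3], to change the secret. If one secret must serve at all $T$ steps, then (3) gives $R\le\phi_t-\phi_{t+1}$ for $t<T$, and (2) gives $R\le\phi_T$. Hence $R\le I_0/T$.

Two problems remain open. Our constructions use very long blocks, and we make no claim of computational efficiency. Also, for general ranges and sources, the factor $O(L^2I_0/C)$ between Theorems 1 and 2 remains.

## Appendix

### A. Proof of Lemma 3

Run $n'=\lfloor n/(3\rho\ell)\rfloor$ independent copies of the protocol. For a draw of size $z>0$, take $\lceil3n'z/2\rceil$ unused bits from every key, and XOR the $L$ strings. The result is uniform and independent of the keys of any proper subset of $\mathcal L$. By rounding probabilities, we can map it to $n'$ copies of the draw within variational distance $O(2^{-n'z/2})$.

Use $\lceil n'z\rceil$ further bits of each key as a one-time pad for that participant's private values. In total, at most $5n'\rho\ell/2+O(1)\le n$ bits of each key are used, for large $n$.

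An unauthorized group is a proper subset of $\mathcal L$. Its view is therefore equivalent to its view in the protocol together with independent uniform bits. The joint law of the secrets and this view is exponentially close to the ideal law, and these variables have $O(n)$ bits. Continuity of entropy [18, Lemma 2.7] gives secrecy and uniformity, and the error probability vanishes. ∎

### B. Proofs of the Corollaries

*Corollary 1:* Sort the rates as $R_{(1)}\ge\dots\ge R_{(T)}$. The steps whose ranks lie in $[2^i,2^{i+1})$ form an AAS with at most $2^i$ steps. Serve them at rate $R_{(2^i)}$ on a separate part of the source, using Theorem 1 and truncating secrets as needed. Any fraction of the samples above $4\cdot2^{i/2}R_{(2^i)}/C$ suffices.

There are at most $\log2T$ values of $i$, and $\sum_i2^iR_{(2^i)}^2\le2\sum_tR_t^2$. By the Cauchy–Schwarz inequality, the fractions can be chosen to sum to less than $1$.

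For the range $(k,k)$, the Fact gives a static protocol of size $O(Lk^2)\ell$. Lemma 3 then gives $C=\Omega(L^{-3})$. The displayed bounds follow from Theorems 1 and 2(a). ∎

*Corollary 2:* We show by induction on $l$ that the first $l$ keys give rate $1$ for the structure $\omega(\mathcal A)\ge\theta$, where $1\le\theta<2^l$.

- If $\theta=2^{l-1}$, use $X_l^n$ as the secret.
- If $\theta>2^{l-1}$, use $X_l^n\oplus S'$, where $S'$ is a secret for threshold $\theta-2^{l-1}$ on the first $l-1$ keys.
- If $\theta<2^{l-1}$, use a secret $S'$ for threshold $\theta$ on those keys, and publish $X_l^n\oplus S'$.

For the converse, apply Lemma 2 with $\mathcal B=\emptyset$, $\omega(\mathcal U_t)=2^L-t-1$, $r_t=R_t$ and $e_t=0$. Together with (2), it gives

$$\sum_tR_t\le\phi_T+L(\phi_1-\phi_T)\le LI_0=L^2.\qquad∎$$

### C. Proof of Theorem 4

Split $\mathcal L$ into halves $\mathcal L'$ and $\mathcal L''$. List the $k$-subsets of $\mathcal L'$ as $\mathcal B_1,\dots,\mathcal B_T$. A member of $\mathcal K$ is specified by nonempty sets $\mathcal E_1,\dots,\mathcal E_T\subseteq\mathcal L''$. A group $\mathcal A$ belongs to $\mathbb A_t$ if $|\mathcal A\cap\mathcal L'|>k$, or if

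$$\mathcal A\cap\mathcal L'=\mathcal B_s\quad\text{and}\quad\mathcal A\cap\mathcal E_s\ne\emptyset\qquad\text{for some }s\le t.$$

*Offline achievability.* We first build a static scheme for $\mathbb A_T$. Share the secret on $\mathcal L'$ with threshold $k+1$. In addition, for each $l\in\mathcal L''$, split the secret independently into two additive pieces. Give one piece to $l$. Share the other on $\mathcal L'$ under the $k$-uniform structure whose authorized $k$-sets are the $\mathcal B_s$ with $l\in\mathcal E_s$. By the Fact and Lemma 3, this has rate $\Omega(L^{-4})$.

Next, let $\mathbb B_t$ be the $k$-uniform structure on $\mathcal L'$ whose authorized $k$-sets are $\mathcal B_1,\dots,\mathcal B_t$. By Corollary 1, this AAS supports rate $\Omega(L^{-3}T^{-1/2})$.

We have $\mathcal A\in\mathbb A_t$ if and only if $\mathcal A\in\mathbb A_T$ and $\mathcal A\cap\mathcal L'\in\mathbb B_t$. Run the two strategies on separate halves of the keys, and XOR their secrets. Since $\sqrt T=\Omega(L)$, the resulting rate is $\Omega(L^{-3}T^{-1/2})$.

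*Online converse.* Suppose that online strategies achieve rate $R$. The variables of all members of $\mathcal K$ are functions of the same keys. We can therefore take the limits of Section V for all of them together.

Fix $\mathcal E_1,\dots,\mathcal E_{t-1}$, and let $N$ be the resulting transcript. Each of the $m=4^k-1\ge T$ choices $\mathcal E_t=\mathcal E$ produces a secret $S_{\mathcal E}$ and a message $M_{\mathcal E}$. Put

$$\mathcal U_{\mathcal E}=\mathcal B_t\cup(\mathcal L''\setminus\mathcal E),\qquad e_{\mathcal E}=\mathsf H(M_{\mathcal E}|N).$$

Under the choice $\mathcal E$, the group $\mathcal U_{\mathcal E}$ is unauthorized. Hence $\mathsf H(S_{\mathcal E}|X_{\mathcal U_{\mathcal E}},N)\ge R$. Any $\mathcal V\supseteq\mathcal B_t$ of greater weight is not a subset of $\mathcal U_{\mathcal E}$, and so is authorized. Hence $\mathsf H(S_{\mathcal E}|X_{\mathcal V},N)\le e_{\mathcal E}$.

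Order the choices by decreasing weight of $\mathcal U_{\mathcal E}$. Apply Lemma 2 with $\mathcal B=\mathcal B_t$, all side variables equal to $N$, and all the numbers $\phi$ equal. The secrets have joint normalized entropy at most $L$, so

$$L\ge mR-L\sum_{\mathcal E}e_{\mathcal E}.$$

Some choice therefore has $e_{\mathcal E}\ge R/L-1/T$. Make such a choice at every step. The chain rule gives

$$L\ge\mathsf H(M^T)\ge TR/L-1,$$

and hence $R\le L(L+1)/T$. ∎
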